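# Sharp simple regret for infinitely many armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax simple regret of the stochastic bandit with infinitely many arms up to a constant factor, for every budget $n$, confidence level $\delta\le 1/e$ and tail exponent $\beta$ of the reservoir. At fixed confidence, the rate is $n^{-1/2}$ for $\beta<2$, $\sqrt{\log n\log\log n/n}$ for $\beta=2$, and $n^{-1/\beta}$ for $\beta>2$. The last rate disproves a conjecture of Carpentier and Valko. One algorithm attains all these rates, with the optimal dependence on $\delta$, without any information about $\beta$. For Bernoulli arms at the critical value $\beta=2$, we also find the exact leading constant and the optimal limit law of the regret.

## 1 Introduction

Many search problems offer more candidates than can ever be tested. In the *infinitely many armed bandit* of Berry et al. (1997), a learner spends each of its $n$ pulls either on a known arm or on a new arm drawn from a reservoir. It then recommends one arm. Its *simple regret* $r_n$ is the distance from the mean of this arm to the largest mean the reservoir can produce. The usual assumption is that a new arm is $\varepsilon$-optimal with probability of order $\varepsilon^\beta$.

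Carpentier and Valko (2015) initiated the study of simple regret in this model. They proved lower bounds and analyzed an algorithm, SiRI, that takes $\beta$ as input. At a fixed confidence level, their results compare with ours as follows.

| | Their lower bound | Their upper bound | Minimax rate (this paper) |
|---|---|---|---|
| $\beta<2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\beta=2$ | $n^{-1/2}$ | $n^{-1/2}\log n\ \mathrm{polyloglog}\,n$ | $\sqrt{\log n\log\log n/n}$ |
| $\beta>2$ | $n^{-1/\beta}$ | $(\log n/n)^{1/\beta}\,\mathrm{polyloglog}\,n$ | $n^{-1/\beta}$ |

For $\beta>2$, their Theorem 2 prints $(n\log n)^{-1/\beta}$, which would contradict their Theorem 1. The table gives the intended rate, which appears in their Corollary 2. They conjectured that $(\log n/n)^{1/\beta}$ is a lower bound for all $\beta\ge2$. Their upper bounds grow at least linearly in $\log(1/\delta)$. When $\beta$ is unknown, they need a lower bound on it and lose a $\mathrm{polyloglog}\,n$ factor.

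Later algorithms dispense with $\beta$ at the price of logarithmic factors. Examples are Hyperband (Li et al., 2018) and Bracketing Sequential Halving (Zhao et al., 2023). Two works are particularly close to ours.

Aziz, Jamieson and Aslam (2018) study a single run of Sequential Halving on a large pool of arms. At fixed confidence, the bound they state gives $(\log^2n\log\log n/n)^{1/\max(2,\beta)}$. They also state a lower bound for strategies that never return to an arm, which is of order $\varepsilon^{-2}\log(1/\varepsilon)$ pulls when $\beta=2$.

Gong and Sellke (2023), following Grossman and Moshkovitz (2016), fix the accuracy and let $n\to\infty$. They show that the optimal failure probability is $\exp(-\Theta(n/\log^2n))$, with the exact constant. Their result does not cover accuracies that shrink with $n$.

Our contributions are the following.

- We give an algorithm that does not know $\beta$ and attains the rates in the last column, with a bound for every $\delta$. For $\beta<2$, for instance, the factor $\log(1/\delta)(\log\log(1/\delta))^{96}$ of SiRI becomes $\sqrt{\log(1/\delta)}\log\log(1/\delta)$.
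- We prove lower bounds that match jointly in $n$ and $\delta$. They hold for all algorithms, including those that know the reservoir.
- We give three extensions:
  - the exact constant and limit law for $\beta=2$;
  - bounds for unknown $\delta$, and in expectation;
  - an anytime version.

Other work assumes an atom of optimal arms (de Heide et al., 2021) or estimates functionals of the reservoir (Wang et al., 2022). Our iterated logarithm is related to the one in sequential testing (Farrell, 1964) and to the gap entropy of Chen and Li (2016), whose conjecture was proved by Aronow et al. (2026) and Yao et al. (2026). Those lower bounds concern exact identification, where the best arm must be kept with high probability. A learner with a reservoir may discard most of the good arms it meets, so a separate argument is needed.

## 2 Setting

**Learning setting.** Arms are reward distributions drawn independently from a reservoir. At each of $n$ steps, the learner receives one independent reward from an old or a new arm of its choice. It then outputs an arm $\widehat k$ that it has pulled. Let $\mu^*$ be the essential supremum of the mean of a new arm. The *gap* of arm $k$ is $\Delta_k=\mu^*-\mu_k$, and $r_n=\Delta_{\widehat k}$. We write $F(x)=\mathbb P(\Delta\le x)$ for the distribution of the gap of a new arm.

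**Assumption on the samples.** As for SiRI, the rewards have a known bounded range, which we rescale.

**Assumption 1.** All rewards lie in $[0,1]$.

**Assumption on the arm reservoir distribution.** We keep the tail condition of Carpentier and Valko.

**Assumption 2.** There are $\beta,\tilde E,\tilde E'>0$ and $\tilde B\in(0,1)$ such that $\tilde Ex^\beta\le F(x)\le\tilde E'x^\beta$ for $0\le x\le\tilde B$.

Let $\mathcal S_\beta$ be the class of reservoirs that satisfy both assumptions with given parameters.

## 3 Main results

Write $\operatorname{Log}x=\max(1,\log x)$ and
$$
\phi_\beta(x)=\begin{cases}x^{-1/2},&\beta<2,\\ \sqrt{\operatorname{Log}x\cdot\operatorname{Log}\operatorname{Log}x\,/\,x},&\beta=2,\\ x^{-1/\beta},&\beta>2.\end{cases}
$$
Throughout, $\delta\in(0,1/e]$ and $L=\log(1/\delta)$. We show that the minimax simple regret at confidence $1-\delta$ has the order of
$$
\Phi_\beta(n,\delta)=\min\Big\{1,\ \phi_\beta(n/L)+\sqrt{L/n}\,\operatorname{Log}L\Big\}.
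$$

### 3.1 Lower bounds

**Theorem 1 (Lower bounds).** *Suppose that the arms are Bernoulli, $0<\mu^*<1$, and $F(x)=\kappa x^\beta$ on $[0,B]$ for some $\kappa,B>0$. There is $c>0$, depending only on $\beta,\kappa,B,\mu^*$, such that for all $n\ge1$, all $\delta\le1/e$ and every algorithm,*
$$
\mathbb P\big(r_n\ge c\,\Phi_\beta(n,\delta)\big)>\delta .
$$

The proof is in Appendix C. Every nonempty class $\mathcal S_\beta$ contains such a reservoir: take $\kappa=\tilde E$, $B=\tilde B$, $\mu^*=(1+\tilde B)/2$, and give mean $0$ to all remaining arms.

**Remark 1.** The term $\phi_\beta(n/L)$ is the cost of finding a good arm. The term $\sqrt{L/n}\operatorname{Log}L$ comes from arms that look good at first and then decline slowly, wasting the budget spent on them. For $\beta<2$, the second term always dominates. For $\beta=2$, it takes over when $\log L$ reaches order $\sqrt{\log n\log\log n}$. For $\beta>2$, it matters only when $n/L$ is at most polylogarithmic in $n$.

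### 3.2 WISH and its upper bounds

**The WISH algorithm.** Let $n\ge8$, $U=\lfloor\log_2(n/4)\rfloor$ and $J=\operatorname{Log}L$. For $1\le j\le U$, set
$$
w_j=\frac1{j^2}+\frac1U+\frac1{(U-j+1)^2}+\frac J{(J+j)^2},
\qquad t_j=\Big\lceil\frac{n\,w_j}{12\cdot2^j}\Big\rceil .
$$

> **Algorithm 1: WISH (Weighted Infinite-armed Sequential Halving)**
>
> **Parameters:** $n,\delta$.
>
> Start with $2^U$ new arms. For $j=U,U-1,\dots,1$:
>
> 1. Pull each of the $2^j$ remaining arms $t_j$ times.
> 2. Replace each reward $X$ by an independent Bernoulli$(X)$ bit.
> 3. Keep the $2^{j-1}$ arms with the most ones in this round, breaking ties uniformly at random.
>
> **Output:** the last remaining arm.

Since $\sum_jw_j\le6$, the number of pulls is at most $n/2+2^{U+1}\le n$.

**Discussion.** WISH is Sequential Halving (Karnin et al., 2013) with a particular budget schedule. The first three terms of $w_j$ serve the cases $\beta<2$, $\beta=2$ and $\beta>2$, respectively. The fourth gives the optimal dependence on $\delta$. Unequal schedules were used to remove logarithms for finitely many arms by Even-Dar et al. (2006) and Zhao et al. (2023). Step 2 is the rounding device of Agrawal and Goyal (2012). It ensures that a better arm is always at least as likely to survive.

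**Main result.**

**Theorem 2 (Upper bounds).** *Under Assumptions 1 and 2, there is $C$, depending only on $\beta,\tilde E,\tilde E',\tilde B$, such that for all $n\ge8$ and all $\delta\le1/e$, WISH satisfies*
$$
\mathbb P\big(r_n\le C\,\Phi_\beta(n,\delta)\big)\ge1-\delta .
$$

*Short proof sketch.* Given the elimination thresholds, the survivors are i.i.d., and their law has a monotone density with respect to $F$. In each round, either the mass of the $\varepsilon$-optimal arms nearly doubles, or a constant mass already lies within the resolution of that round. In the second case, monotonicity bounds the mass of the $\varepsilon$-optimal arms from below. Hence a constant fraction of the arms is $\varepsilon$-optimal when about $L$ arms remain. The last $O(\operatorname{Log}L)$ rounds lose a further $O(\sqrt{L/n}\operatorname{Log}L)$. The full proof is in Appendix B.

**Discussion.** Theorems 1 and 2 match, so ignorance of $\beta$ costs at most a constant factor. For $\beta>2$, the lower bound conjectured by Carpentier and Valko is false. For $\beta=2$, it is true but not tight.

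The use of monotonicity and the alternative in the sketch are due to Aziz, Jamieson and Aslam (2018), who combine them with a union bound over all arms. We rely on none of their statements. We avoid the union bound by conditioning on the thresholds, as in nested sampling and multilevel splitting (Skilling, 2006; Guyader et al., 2011).

## 4 Extensions

### 4.1 The exact constant for $\beta=2$

To reach the optimal constant, we reuse samples and discard one arm at a time. This is Successive Rejects (Audibert et al., 2010) on about $n/\log n$ arms.

> **Algorithm 2: Successive Rejects on a reservoir**
>
> Start with $K=\lfloor n/(1+\log n)\rfloor$ new arms. For $k=K,\dots,2$, bring each of the $k$ remaining arms to a total of $\lfloor K/k\rfloor$ pulls, and discard the arm with the lowest empirical mean, breaking ties uniformly at random. Output the last arm.

It uses at most $K\sum_{k\le K}1/k\le n$ pulls.

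**Theorem 3.** *Suppose that the arms are Bernoulli, $0<\mu^*<1$, and $F(x)\sim\kappa x^2$ as $x\to0$ for some $\kappa>0$. Put $\sigma^2=\mu^*(1-\mu^*)$ and $\varepsilon_n=\sigma\sqrt{\log n\log\log n/n}$.*

1. *Every sequence of algorithms satisfies $\liminf_n\mathbb P(r_n>u\varepsilon_n)\ge e^{-u^2/2}$ for all $u>0$.*
2. *Algorithm 2 satisfies $\lim_n\mathbb P(r_n>u\varepsilon_n)=e^{-u^2/2}$ for all $u>0$.*
3. *The optimal expected regret satisfies*
$$
\inf_{\mathcal A}\mathbb E[r_n]\sim\sigma\sqrt{\frac{\pi\log n\log\log n}{2n}} .
$$

The proof is in Appendix D.

**Discussion.** The limit does not depend on $\kappa$. Algorithm 2 knows neither $\kappa$ nor $\mu^*$, yet at every quantile it asymptotically matches the best algorithm that knows the reservoir.

### 4.2 Dealing with unknown $\delta$

**Corollary 1.** *Under Assumptions 1 and 2, run WISH with any value of its parameter $\delta$. For every $\lambda\ge1$, with probability at least $1-e^{-\lambda}$,*
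$$
r_n\le C\Big(\phi_\beta(n/\lambda)+\sqrt{\lambda/n}\,(\operatorname{Log}\lambda)^{3/2}\Big).
$$
*In particular, $\mathbb E[r_n^2]^{1/2}\le C'\phi_\beta(n)$. The constants depend only on $\beta,\tilde E,\tilde E',\tilde B$.*

This is proved together with Theorem 2. Combined with Theorem 1 at $\delta=1/e$, it shows that the minimax expected simple regret has order $\phi_\beta(n)$.

### 4.3 Anytime algorithm

Run WISH with budgets $8,16,32,\dots$ and recommend the output of the last completed run. At any time $n\ge8$, that run had a budget of at least $n/4$. Theorem 2 and Corollary 1 therefore hold at each $n$, with larger constants, without knowledge of the horizon.

**Conclusion.** The minimax simple regret over $\mathcal S_\beta$ has order $\Phi_\beta(n,\delta)$, and it is attainable without knowing $\beta$ or $n$. We leave open the exact constants for $\beta\ne2$ and the exact price of not knowing $\delta$.

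## A Additional notation

The constants $c,C$ may change from line to line and never depend on $n$ or $\delta$. Assumption 2 gives constants $a,A>0$ such that
$$
F(x)\ge ax^\beta\quad(0\le x\le1),\qquad F(x)\le Ax^\beta\quad(x\ge0).\tag{1}
$$
Rounding preserves means, so all arms are Bernoulli from now on. We draw the rewards $(X_{k,s})_{s\ge1}$ of each arm $k$ in advance.

To an arm with $t$ rewards of sum $S$ we assign the *score* $Y=S+V$, where $V$ is a fresh uniform variable on $[0,1)$. Ranking by score implements random tie-breaking. For a threshold $\theta$, put $d=\mu^*-\lfloor\theta\rfloor/t$. Since $S=\lfloor Y\rfloor$,
$$
Y>\theta\ \Rightarrow\ S/t\ge\mu^*-d,\qquad Y\le\theta\ \Rightarrow\ S/t\le\mu^*-d.\tag{2}
$$

## B Full proof of Theorem 2

### B.1 Roadmap

We fix $\lambda\ge1$ and prove a bound that holds with probability at least $1-e^{-\lambda}$. Lemma 1 identifies the law of the survivors. Lemmas 2 and 3 control this law until order $\lambda$ arms remain. Section B.6 treats the remaining rounds directly.

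### B.2 Concentration inequalities

Let $W_s$ be the centered sum of $s$ i.i.d. Bernoulli variables with variance $\varsigma^2$. The maximal inequalities of Hoeffding and Bernstein state that, for $z>0$ and either sign,
$$
\mathbb P\Big(\max_{s\le t}\pm W_s\ge z\Big)\le\min\Big\{e^{-2z^2/t},\ e^{-z^2/(2t\varsigma^2+2z/3)}\Big\}.
$$
The first gives $\mathbb Ee^{W_t^2/t}\le1+\int_0^\infty2e^{-z}dz=3$. We also use Chernoff's bound: a binomial variable with mean at least $m$ is below $m/2$ with probability at most $e^{-m/8}$.

### B.3 The law of the survivors

**Lemma 1.** *Consider $K$ i.i.d. objects with real scores $Y_1,\dots,Y_K$ whose law has no atom. Let $1\le K'<K$, let $\theta$ be the $(K'+1)$-th largest score, and let $h(y)=\mathbb P(Y_1>y)$. Given $\theta$, the $K'$ objects with the highest scores, listed by index, are i.i.d. with the original law conditioned on the score exceeding $\theta$. Moreover, $h(\theta)$ is distributed as the $(K'+1)$-th smallest of $K$ independent uniform variables.*

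*Proof.* Condition on the index set of the top $K'$ objects and on all the other objects. The only remaining constraint is that each of the $K'$ scores exceeds $\theta$, which is a product constraint. The second claim holds because $h$ is nonincreasing and the $h(Y_k)$ are i.i.d. uniform. ∎

Let $\theta_j$ be the highest rejected score in round $j$. Let $q_j(x)$ be the probability that an arm of gap $x$ scores above this value with $t_j$ fresh pulls. Define
$$
G_U=F,\qquad Z_j=\int q_j\,dG_j,\qquad G_{j-1}(dx)=\frac{q_j(x)}{Z_j}\,G_j(dx).
$$
By Lemma 1 and induction, given $\theta_U,\dots,\theta_{j+1}$, the gaps entering round $j$ are i.i.d. with law $G_j$. Also, $Z_j$ is distributed as the $(2^{j-1}+1)$-th smallest of $2^j$ uniform variables.

Each $q_j$ is nonincreasing, and hence so is $dG_j/dF$. Writing $G_j(x)=G_j([0,x])$, we obtain
$$
G_{j-1}(x)\ge G_j(x),\qquad G_j(x)\ge G_j(y)\frac{F(x)}{F(y)}\quad(0<x\le y).\tag{3}
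$$
With $d_j=\mu^*-\lfloor\theta_j\rfloor/t_j$, Hoeffding's inequality and (2) give
$$
q_j(x)\le e^{-2t_j(x-d_j)^2}\quad(x\ge d_j),\qquad1-q_j(x)\le e^{-2t_j(x-d_j)^2}\quad(x\le d_j).\tag{4}
$$

### B.4 Favorable high-probability event

Let $C_\beta$ be the constant in (6) below, which depends only on $\beta$. Set
$$
\rho=\frac1{64e^3}\min\Big\{a,\frac a{A(1+C_\beta)^\beta}\Big\}\le\frac12,\qquad j_0=\Big\lceil\log_2\frac{64\lambda}\rho\Big\rceil,\qquad\omega=\max\Big\{\frac1{j_0^2},\frac J{(J+j_0)^2}\Big\}.
$$
If $j_0\ge U$, then $n/\lambda\le C$, and $r_n\le1\le C\phi_\beta(n/\lambda)$ holds trivially. So assume $D=U-j_0\ge1$, and put $M=2^D$. Then $M$ is within constant factors of $n/\lambda$. The definitions give
$$
\omega\le1/j_0,\qquad w_j\ge\omega\quad(j\le j_0),\qquad w_{j_0+i}\ge\omega/(1+i)^2\quad(1\le i\le D).
$$

For $j>j_0$, let $z_j=\frac12\,2^{-(j-j_0)/4}$, so that $z_j<1/2$ and $\sum_jz_j<3$. Define
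$$
\xi_1=\{|2Z_j-1|\le z_j\text{ for all }j_0<j\le U\}.
$$
Apply Hoeffding's inequality to the number of uniform variables below $(1\pm z_j)/2$. Since $2^{j_0}\ge64\lambda$,
$$
\mathbb P(\xi_1^c)\le2\sum_{j>j_0}e^{-2^{j-1}z_j^2}\le2\sum_{i\ge1}e^{-8\lambda2^{i/2}}\le2\sum_{i\ge1}e^{-4\lambda i}\le e^{-\lambda}/4.
$$

### B.5 Lower bound on the mass of near-optimal survivors

**Lemma 2.** *Let $\varepsilon>0$. For $j_0<j\le U$, let $p_j\in(0,1/8]$ satisfy $\sum_jp_j\le1/2$, and put $s_j=\sqrt{2\log(1/p_j)/t_j}$. On $\xi_1$,*
$$
G_{j_0}(\varepsilon)\ge\frac1{32e^3}\min\Big\{MF(\varepsilon),\ \min_{1\le i\le D}\frac{2^iF(\varepsilon)}{F(\varepsilon+s_{j_0+i})}\Big\}.
$$

*Proof.* Call round $j>j_0$ *crowded* if $G_j(\varepsilon+s_j)\ge1/8$.

Suppose that round $j$ is not crowded. If $d_j\le\varepsilon+s_j/2$, then (4) gives $Z_j\le1/8+p_j\le1/4$, which is impossible on $\xi_1$. Thus $d_j>\varepsilon+s_j/2$, and (4) gives $q_j\ge1-p_j$ on $[0,\varepsilon]$. Consequently,
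$$
G_{j-1}(\varepsilon)\ge2\,\frac{1-p_j}{1+z_j}\,G_j(\varepsilon).\tag{5}
$$
The product of the factors $(1-p_j)/(1+z_j)$ over any set of rounds is at least $1/(2e^3)$.

If no round is crowded, iterate (5) from $G_U=F$. Otherwise, let $k=j_0+i$ be the smallest crowded index. By (3),
$$
G_{k-1}(\varepsilon)\ge G_k(\varepsilon)\ge\frac{F(\varepsilon)}{8F(\varepsilon+s_k)}.
$$
Now apply (5) to the $i-1$ rounds $k-1,\dots,j_0+1$. ∎

**Lemma 3.** *There is a deterministic $\varepsilon\le C\big(\phi_\beta(M)+\sqrt{j_0/(M\omega)}\big)$ such that $G_{j_0}(\varepsilon)\ge2\rho$ on $\xi_1$.*

*Proof.* Write $j=j_0+i$. Since $n\ge4\cdot2^U$, we have $t_j\ge M2^{-i}w_j/3$, and so
$$
s_j^2\le\frac{6\cdot2^i\log(1/p_j)}{Mw_j}.
$$
We choose $\varepsilon$ and $(p_j)$ such that, for a constant $C_\beta$ depending only on $\beta$,
$$
s_{j_0+i}\le C_\beta\,2^{i/\beta}\varepsilon\qquad(1\le i\le D).\tag{6}
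$$

*Case 1: $\beta<2$.* Take $\varepsilon=(M\omega)^{-1/2}$ and $p_j=2^{-i-2}$. Then $s_j^2\le6(i+2)^3\,2^i\varepsilon^2$. This implies (6) because $2/\beta>1$.

*Case 2: $\beta>2$.* Take $\varepsilon=M^{-1/\beta}$ and $p_j=2^{-u-2}$, where $u=U-j+1$. As $w_j\ge u^{-2}$ and $2^i/M=2^{1-u}$, we have $s_j^2\le6(u+2)^3\,2^{1-u}$. On the other hand, $2^{2i/\beta}\varepsilon^2=2^{2(1-u)/\beta}$. This implies (6) because $2/\beta<1$.

*Case 3: $\beta=2$.* Take $\varepsilon^2=U\log(8D)/M$ and $p_j=1/(8D)$. As $w_j\ge1/U$, we have $s_j^2\le6\cdot2^i\varepsilon^2$. The claimed size of $\varepsilon$ follows from $j_0^2\le j_0/\omega$ and
$$
U\log(8D)\le D\log(8D)+\log^2(8D)+j_0^2 .
$$

If $\varepsilon\ge1$, then $G_{j_0}(\varepsilon)=1$. Otherwise $M\varepsilon^\beta\ge1$ in all three cases. Then (1) and (6) give
$$
MF(\varepsilon)\ge a,\qquad\frac{2^iF(\varepsilon)}{F(\varepsilon+s_{j_0+i})}\ge\frac a{A(1+C_\beta)^\beta},
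$$
and Lemma 2 concludes the proof. ∎

### B.6 The last rounds

For $0\le j\le j_0$, let $x_j$ be the $\lceil\rho2^j\rceil$-th smallest gap when $2^j$ arms remain. Thus $x_0=r_n$. The event $\xi_1$ is determined by $\theta_U,\dots,\theta_{j_0+1}$. Lemma 3 and Chernoff's bound therefore give
$$
\mathbb P(\xi_1,\ x_{j_0}>\varepsilon)\le e^{-\rho2^{j_0}/4}\le e^{-16\lambda}.
$$

Let $e_{j,k}$ be the empirical mean of arm $k$ in round $j$ minus its true mean. Put $\chi=\sum_{j\le j_0}\sum_kt_je_{j,k}^2$, where $k$ ranges over the arms of round $j$. There are fewer than $2^{j_0+1}$ terms, and each uses fresh rewards. Successive conditioning gives $\mathbb Ee^\chi\le3^{2^{j_0+1}}$. By Markov's inequality, the event $\xi_2=\{\chi\le3\cdot2^{j_0}\}$ fails with probability at most $e^{-16\lambda}$.

Let $y_j=(x_{j-1}-x_j)_+$ and suppose $y_j>0$. Fewer than $\rho2^{j-1}$ survivors of round $j$ have a gap below $x_{j-1}$. It follows that:

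- at least $\rho2^{j-1}$ rejected arms have a gap of at most $x_j$;
- at least $(1-\rho)2^{j-1}\ge\rho2^{j-1}$ survivors have a gap of at least $x_{j-1}$.

Form at least $\rho2^{j-1}$ disjoint pairs of such a survivor $k$ and such a rejected arm $k'$. In each pair $e_{j,k}-e_{j,k'}\ge y_j$, so $e_{j,k}^2+e_{j,k'}^2\ge y_j^2/2$. Summing over pairs and rounds,
$$
\chi\ge\frac\rho4\sum_{j\le j_0}2^jt_jy_j^2\ge\frac{\rho n\omega}{48}\sum_{j\le j_0}y_j^2 .
$$
On $\xi_2$, the Cauchy–Schwarz inequality gives $\sum_jy_j\le12\sqrt{j_02^{j_0}/(\rho n\omega)}$. Since $r_n\le x_{j_0}+\sum_jy_j$, with probability at least $1-e^{-\lambda}$,
$$
r_n\le C\Big(\phi_\beta(n/\lambda)+\sqrt{\frac\lambda n\cdot\frac{j_0}\omega}\Big).\tag{7}
$$

We have $j_0\le C\operatorname{Log}\lambda$. For $\lambda=L$, this yields $j_0/\omega\le j_0(J+j_0)^2/J\le C(\operatorname{Log}L)^2$. Together with $r_n\le1$, it proves Theorem 2.

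For general $\lambda$, use $j_0/\omega\le j_0^3$ in (7). This gives the first claim of Corollary 1. That bound is at most $C\lambda\,\phi_\beta(n)$, and integrating the tail gives the second claim. ∎

## C Full proof of Theorem 1

By conditioning on its random seed, we may assume that the algorithm is deterministic. It uses only arms $1,\dots,n$. Let $N_k$ be the number of pulls of arm $k$. Given the reward sequences of the other arms, $N_k$ is a stopping time for the rewards of arm $k$.

We shrink $B$ so that $B\le\mu^*/2$. We may assume $L\le n$, since the case $L>n$ follows from the case $L=n$. We prove three lower bounds on $r_n$, each holding with probability at least $e^{-L/2}>\delta$. The largest applicable one is at least $c\,\Phi_\beta(n,\delta)$.

### C.1 The term $(L/n)^{1/\beta}$

Take $\varepsilon=c(L/n)^{1/\beta}$ with $c\le B$ and $\kappa c^\beta\le1/4$. All $n$ gaps exceed $\varepsilon$ with probability
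$$
(1-F(\varepsilon))^n\ge e^{-2nF(\varepsilon)}\ge e^{-L/2}.
$$

### C.2 The term $\sqrt{L/n}\operatorname{Log}L$

The idea of making each arm decline on a logarithmic time scale is from Gong and Sellke (2023). We implement it by a change of variables that is uniform in $n$ and $L$. Let $\eta\in(0,1/2]$ be a small constant, and set
$$
b=\min(\beta,1),\qquad m=1+\lfloor\log_2L\rfloor,\qquad h=\min\{B,\ m\sqrt{2^m/n}\},\qquad\gamma=\eta h/m .
$$
Let $\tau_l=2^{l-1}\lfloor n2^{1-m}\rfloor$ for $1\le l\le m$. Then $\tau_1\ge n2^{-m}$ and $\tau_m\le n$. Put $g(s)=\frac\eta m\#\{l:\tau_l<s\}$.

Extend the algorithm by pulling $\widehat k$ another $n$ times. Then $\sum_kN_k=2n$ and $g(N_{\widehat k})=\eta$.

**Change of variables.** For $g\in[0,\eta]$, define
$$
\psi_g(x)=h\big(g+(1-g)(x/h)^b\big)^{1/b}\quad(x\le h),\qquad\psi_g(x)=x\quad(x>h).
$$
Then $|\psi_g-\psi_{g'}|\le h|g-g'|/b$ and $\psi_\eta\ge\varepsilon:=\eta^{1/b}h$. Moreover, for every measurable $f\ge0$,
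$$
\int f\,dF\ge(1-g)\int f\circ\psi_g\,dF.\tag{8}
$$
On $x>h$ this is immediate. On $[0,h]$, the variable $v=(x/h)^b$ has a density proportional to $v^{\beta/b-1}$, which is nondecreasing. The map $v\mapsto g+(1-g)v$ moves points to the right within $[0,1]$ and has Jacobian $1-g$. This proves (8).

Let $\mathbb Q$ be the law under which the $\Delta_k$ are i.i.d. from $F$ and, given the gaps, the $X_{k,s}$ are independent Bernoulli variables with means $\mu_{k,s}=\mu^*-\psi_{g(s)}(\Delta_k)$. With $p_\mu$ denoting the Bernoulli mass function, put
$$
R=\sum_{k:\Delta_k\le h}\ \sum_{s\le N_k}\log\frac{p_{\mu_{k,s}}(X_{k,s})}{p_{\mu_{k,N_k}}(X_{k,s})}.
$$
A transcript $z\in\{0,1\}^{2n}$ determines $\widehat k$ and all the $N_k$. The probability $\mathbb P(z,\ r_n\ge\varepsilon)$ is a product over arms of integrals against $F$. Apply (8) to the $k$-th integral with $g=g(N_k)$. The constraint on the gap of $\widehat k$ then holds automatically.

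At most $2n/\tau_1\le2^{m+1}$ arms have $g(N_k)>0$. Summing over $z$ and using Jensen's inequality,
$$
\mathbb P(r_n\ge\varepsilon)\ge(1-\eta)^{2^{m+1}}\,\mathbb E_{\mathbb Q}e^{-R}\ge\exp\big(-4\eta2^m-\mathbb E_{\mathbb Q}R\big).\tag{9}
$$

**Bounding $\mathbb E_{\mathbb Q}R$.** We split $R$ using
$$
\log\frac{p_\mu(X)}{p_{\mu'}(X)}=\mathrm{kl}(\mu,\mu')+(X-\mu)(\operatorname{logit}\mu-\operatorname{logit}\mu').
$$
All the means in $R$ lie in $[\mu^*/2,\mu^*]$. On this interval, $\mathrm{kl}(\mu,\mu')\le C(\mu-\mu')^2$ and logit is Lipschitz. The sequence $s\mapsto\mu_{k,s}$ changes only just after the times $\tau_l$, each time by at most $\gamma/b$.

If exactly $l\ge1$ of these times are below $N_k$, the kl terms of arm $k$ sum to at most
$$
C\gamma^2\sum_{i\le l}\tau_i(l-i+1)^2\le C\gamma^2\tau_l\le C\gamma^2N_k .
$$
They vanish if $l=0$. Their total is thus at most $C\gamma^2n$.

Let $W_{k,s}=\sum_{s'\le s}(X_{k,s'}-\mu_{k,s'})$. Summation by parts bounds the remaining terms by
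$$
C\gamma\sum_l\sum_k\mathbf 1\{N_k>\tau_l\}\,|W_{k,\tau_l}| .
$$
At most $2n/\tau_l$ arms have $N_k>\tau_l$. Optional stopping gives $\sum_k\mathbb E_{\mathbb Q}W_{k,N_k\wedge\tau_l}^2\le n/2$. By the Cauchy–Schwarz inequality, the inner sum has expectation at most $n/\sqrt{\tau_l}$. As $\gamma\le\eta\sqrt{2^m/n}$,
$$
\mathbb E_{\mathbb Q}R\le C\gamma^2n+C\gamma n/\sqrt{\tau_1}\le C\eta2^m,
$$
where $C$ does not depend on $\eta$.

Finally, $L<2^m\le2L$ and $m\ge\operatorname{Log}L$. For $\eta$ small enough, (9) therefore gives
$$
\mathbb P\big(r_n\ge c\min\{1,\sqrt{L/n}\operatorname{Log}L\}\big)\ge e^{-L/2}.
$$
Together with C.1, this proves Theorem 1 for $\beta\ne2$.

### C.3 Case $\beta=2$

Here we use only $F(x)\sim\kappa x^2$. Put
$$
\sigma^2=\mu^*(1-\mu^*),\qquad\ell=\log(1/\varepsilon),\qquad T=\lfloor(\varepsilon\ell)^{-2}\rfloor .
$$
Asymptotic notation refers to $\varepsilon\to0$, uniformly over budgets, algorithms and stopping times. Let $P_x$ be the law of the rewards of an arm with gap $x$. Let $P_{\rm good}$ and $P_{\rm bad}$ be the mixtures of the $P_x$ under $F$ conditioned on $x\le\varepsilon$ and on $x>\varepsilon$, respectively.

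**Lemma 4.** *Every possibly randomized stopping time $\tau$ for the rewards of one arm satisfies*
$$
P_{\rm good}(\tau\ge T)\le\ell^{-2}+(1+o(1))\frac{E_{\rm bad}[\tau]}{4\kappa\sigma^2\ell\log\ell}.
$$

*Proof.* It suffices to bound $\pi=P_y(\tau\ge T)$ uniformly over $y\le\varepsilon$, and we may assume $\pi\ge\ell^{-2}$. Fix $\eta\in(0,1/3)$.

Let $I=[\varepsilon\ell^2,1/\ell]$ and $\nu(dx)=x^{-2}F(dx)$. Integration by parts gives
$$
\nu(I)\sim2\kappa\ell,\qquad\nu([x,x'])\le A+2A\log(x'/x).
$$
For $x\in I$, define
$$
\underline t(x)=x^{-2}\ell^{-6},\qquad\overline t(x)=2\sigma^2(1-3\eta)x^{-2}\log\ell<T .
$$

*Most scales are quiet.* The function $H(t)=-\log P_y(\tau>t)$ is nondecreasing, with values in $[0,2\log\ell]$ for $t<T$. For each $t$, the set $\{x\in I:\underline t(x)<t\le\overline t(x)\}$ lies in an interval whose endpoints have ratio at most $\ell^4$. Its $\nu$-measure is therefore $O(\log\ell)$. By Fubini's theorem,
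$$
\int_I\big[H(\overline t(x))-H(\underline t(x))\big]\,\nu(dx)=O(\log^2\ell).
$$
Call $x\in I$ *quiet* if the bracket is at most $\ell^{\eta-1}$. By Markov's inequality, the quiet points have $\nu$-measure $(1-o(1))2\kappa\ell$. At such a point,
$$
P_y(\underline t<\tau\le\overline t)\le\ell^{\eta-1}P_y(\tau>\underline t).\tag{10}
$$

*Quiet scales are expensive.* Fix a quiet $x$. Let $P'$ be the law under which the rewards have gap $y$ up to time $\underline t$ and gap $x$ afterwards. By Pinsker's inequality, $P'$ and $P_x$ are at total variation distance $O(\ell^{-3})=o(\pi)$.

Let $\Gamma$ be the log-likelihood ratio of gap $x$ against gap $y$ for the rewards at times in $(\underline t,\overline t]$. Under $P'$, it is independent of $\{\tau>\underline t\}$. Its mean is $(1-3\eta+o(1))\log\ell$, because $\mathrm{kl}(\mu^*-x,\mu^*-y)\sim x^2/(2\sigma^2)$ uniformly on $I$. Its variance is $O(\log\ell)$. Chebyshev's inequality gives $P'(\Gamma>(1-2\eta)\log\ell)=o(1)$.

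Changing measure on the complementary event and using (10),
$$
P'(\underline t<\tau\le\overline t)\le\big(o(1)+\ell^{1-2\eta}\ell^{\eta-1}\big)P_y(\tau>\underline t).
$$
Since $P'(\tau>\underline t)=P_y(\tau>\underline t)\ge\pi$, it follows that $P_x(\tau>\overline t)\ge(1-o(1))\pi$. Integrating over the quiet points,
$$
E_{\rm bad}[\tau]\ge(1-o(1))\,\pi\int_{\rm quiet}\overline t(x)\,F(dx)=(1-3\eta-o(1))\,4\kappa\sigma^2\pi\,\ell\log\ell .
$$
As $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 5.** *Every algorithm satisfies*
$$
-\log\mathbb P(r_n>\varepsilon)\le(1+o(1))\frac{n\varepsilon^2}{4\sigma^2\ell\log\ell}+o(1).
$$

*Proof.* This time, extend the algorithm by $T$ pulls of $\widehat k$. Let $p=F(\varepsilon)$, and let $\mathbb Q$ be the law under which all arms independently follow $P_{\rm bad}$. Let $\Lambda_{k,s}$ be the likelihood ratio of $P_{\rm good}$ to $P_{\rm bad}$ for the first $s$ rewards of arm $k$. Put
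$$
\zeta_k=p\big(\Lambda_{k,N_k}\mathbf 1\{N_k<T\}-1\big)\ge-p .
$$
If every arm with $N_k\ge T$ has a gap above $\varepsilon$, then $r_n>\varepsilon$. The probability of this event together with a transcript $z$ is $\mathbb Q(z)\prod_{k\le n}(1+\zeta_k)$. Sum over $z$, and apply Jensen's inequality and the bound $\log(1+\zeta)\ge\zeta-\zeta^2$ for $\zeta\ge-1/2$:
$$
-\log\mathbb P(r_n>\varepsilon)\le\sum_{k\le n}\mathbb E_{\mathbb Q}\big[-\zeta_k+\zeta_k^2\big].
$$

View $N_k$ as a stopping time for arm $k$, randomized by the other arms. Then $\mathbb E_{\mathbb Q}[-\zeta_k]=p\,P_{\rm good}(N_k\ge T)$. By Lemma 4 and $\sum_kN_k=n+T$, these terms sum to at most
$$
np\,\ell^{-2}+(1+o(1))\frac{p\,(n+T)}{4\kappa\sigma^2\ell\log\ell}.
$$

For the squares, $\Lambda_{k,s}^2$ is a submartingale, so $\mathbb E_{\mathbb Q}\zeta_k^2\le p^2(1+\mathbb E_{\mathbb Q}\Lambda_{k,T}^2)$. The gaps in $(\varepsilon,T^{-1/2}]$ have weight at least $\kappa/(2T)$ in $P_{\rm bad}$. Keep only this part of the mixture in the denominator, and use the joint convexity of $(s,t)\mapsto s^2/t$:
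$$
\mathbb E_{\mathbb Q}\Lambda_{k,T}^2\le\frac{2T}\kappa\sup_{x,y\le T^{-1/2}}\sum_{z\in\{0,1\}^T}\frac{P_y(z)^2}{P_x(z)}\le\frac{2T}\kappa\Big(1+\frac CT\Big)^T=O(T).
$$
The squares therefore contribute $O(np^2T)=O(np\,\ell^{-2})$. The claim follows from $p\sim\kappa\varepsilon^2$ and $pT=o(1)$. ∎

Take $\varepsilon=\frac\sigma2\,\phi_2(n/L)$. As $n/L\to\infty$, we have $\ell\sim\frac12\log(n/L)$, and the bound of Lemma 5 is $(1+o(1))L/8$. Thus $\mathbb P(r_n>\varepsilon)\ge e^{-L/2}$ once $n/L$ exceeds a constant. For bounded $n/L$, C.1 already gives a bound of the same order. This completes the proof of Theorem 1. ∎

## D Proof of Theorem 3

Part 1 is Lemma 5 with $\varepsilon=u\varepsilon_n$.

**Part 2.** Fix $u>0$ and $\eta\in(0,1)$, and let $n\to\infty$. Put
$$
\varepsilon=u\varepsilon_n,\qquad v=\log\log n,\qquad k_0=\lceil v^{1/4}\rceil,\qquad t_k=\lfloor K/k\rfloor .
$$
Then $K\varepsilon^2\sim u^2\sigma^2v$. For $\alpha,s>0$, (1) gives
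$$
\int e^{-\alpha\max(x,s)^2}F(dx)=\int_{s^2}^\infty\alpha e^{-\alpha w}F(\sqrt w)\,dw\le A\Big(s^2+\frac1\alpha\Big)e^{-\alpha s^2}.\tag{11}
$$

We regard an arm as one object, consisting of its gap, all its rewards and all its tie-breaking variables. Let $\theta_k$ be the score rejected in round $k$. Let $\mathsf P$ denote probability over an independent extra arm, with the thresholds held fixed. Let $E_k$ be the event that this arm scores above $\theta_j$ in every round $j>k$, and set
$$
M_k=\mathsf P(E_k),\qquad\pi_k=\mathsf P(E_k\mid\Delta\le\varepsilon).
$$
By Lemma 1, given $\theta_K,\dots,\theta_{k+1}$, the $k$ remaining arms are i.i.d. with law $\mathsf P(\cdot\mid E_k)$, and $M_{k-1}/M_k$ is distributed as the maximum of $k$ uniform variables.

Hence $(M_1,\dots,M_{K-1})$ has the law of the order statistics of ranks $2,\dots,K$ of $K$ uniform variables. Represent these as ratios of sums of exponential variables. The strong law of large numbers then gives $\max_{k\ge k_0}|KM_k/k-1|\to0$ in probability. We work on an event of probability $1-o(1)$, determined by $\theta_K,\dots,\theta_{k_0+1}$, on which this maximum is $o(1)$.

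Call round $k>k_0$ *early* if $t_k\le\log n$, and *late* otherwise. Put $v_k=\sqrt v$ in early rounds, $v_k=(1+\eta)v$ in late rounds, and $s_k=\sqrt{2\sigma^2v_k/t_k}$. Then $\varepsilon/s_k\to0$ uniformly in $k>k_0$. Call round $k>k_0$ *harsh* if $\lfloor\theta_k\rfloor/t_k\ge\mu^*-s_k$.

*Step 1: rounds that are not harsh remove few good arms.* Suppose that the extra arm has a gap of at most $\varepsilon$ and fails such a round $k>k_0$. By (2), its centered sum at time $t_k$ is below
$$
-t_k(s_k-\varepsilon)=-(1-o(1))\sqrt{2\sigma^2v_kt_k}.
$$
Cover the early times by $O(v)$ dyadic blocks and apply the maximal Hoeffding inequality to each. Cover the late times by $O(\log n)$ blocks of ratio $1+\eta/4$ and apply the maximal Bernstein inequality to each. Its linear term is negligible because $t_k>\log n$. The probability of any such failure is at most
$$
O(v)\,e^{-c\sqrt v}+O(\log n)\exp\Big(-(1-o(1))\frac{1+\eta}{1+\eta/4}\,v\Big)=o(1/v).
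$$

*Step 2: enough good arms remain after a harsh round.* The function $x\mapsto\mathsf P(E_{k-1}\mid\Delta=x)$ is nonincreasing, because $E_{k-1}$ is an increasing event in the rewards. If round $k$ is harsh, this fact, (2) and Hoeffding's inequality give
$$
M_{k-1}\le\pi_{k-1}F\big((1+\eta)s_k\big)+\int_{x>(1+\eta)s_k}e^{-2t_k(x-s_k)^2}F(dx).
$$
In the integral, $x-s_k\ge\eta x/2$. By (11) with $\alpha=\eta^2t_k/2$ and $s=s_k$, the integral is $o(1/t_k)=o(k/K)$. Therefore
$$
\pi_{k-1}\ge(1-o(1))\frac k{K\,F((1+\eta)s_k)}.
$$
In a late round, $s_k\to0$ and $kt_k/K\to1$, so the right-hand side is $(1-o(1))\pi^*$, where
$$
\pi^*=\frac1{2\kappa\sigma^2(1+\eta)^3v}.
$$
In an early round, (1) shows that it is at least $c/\sqrt v$, which exceeds $\pi^*$ for large $n$.

*Step 3: a good arm reaches the last $k_0$.* Apply Step 2 to the last harsh round and Step 1 to the rounds after it. If there is no harsh round, start from $\pi_K=1$. In both cases, $\pi_{k_0}\ge(1-o(1))\pi^*$.

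Given the thresholds, each of the last $k_0$ arms therefore has a gap of at most $\varepsilon$, independently, with probability
$$
\frac{\pi_{k_0}F(\varepsilon)}{M_{k_0}}\ge(1-o(1))\frac{u^2}{2(1+\eta)^3k_0}.
$$
The probability that none of them does is at most $\exp\big(-u^2/(2(1+\eta)^3)\big)+o(1)$.

*Step 4: the last rounds lose a factor $1+o(1)$.* Let $\gamma=v^{-1/3}$. Consider the event that, for all $K$ arms $i$ and all $k\le k_0$, the mean of the first $t_k$ rewards of arm $i$ is within $\gamma\max(\Delta_i,\varepsilon)$ of $\mu_i$.

Apply a union bound, Hoeffding's inequality, and (11) with $\alpha=2t_{k_0}\gamma^2$ and $s=\varepsilon$. Since $\alpha\varepsilon^2$ has order $v^{1/12}$, the event fails with probability $O(v^{5/4}e^{-cv^{1/12}})=o(1)$.

On this event, each of the last rounds increases the minimum of $\max(\Delta_i,\varepsilon)$ over the remaining arms by a factor of at most $(1+\gamma)/(1-\gamma)$. As $k_0\gamma\to0$, Step 3 gives
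$$
\limsup_n\mathbb P\big(r_n>(1+\eta)u\varepsilon_n\big)\le\exp\Big(-\frac{u^2}{2(1+\eta)^3}\Big).
$$
Replace $u$ by $u/(1+\eta)$ and let $\eta\to0$. Together with Part 1, this proves Part 2.

**Part 3.** Part 1 and Fatou's lemma give $\liminf\mathbb E[r_n]/\varepsilon_n\ge\int_0^\infty e^{-u^2/2}du=\sqrt{\pi/2}$ for any sequence of algorithms.

For the converse, fix $\eta\in(0,1/3)$. Run Algorithm 2 with budget $\lfloor(1-3\eta)n\rfloor$, and WISH with budget $\lfloor\eta n\rfloor$. Pull each of the two outputs $\lfloor\eta n\rfloor$ more times, and return the one with the higher mean on these pulls.

Let $r$ be the smaller of the two gaps. By Hoeffding's inequality, the expected regret exceeds $\mathbb E[r]$ by at most $\sup_{y>0}ye^{-\lfloor\eta n\rfloor y^2/2}=o(\varepsilon_n)$.

Part 2 gives $\limsup\mathbb P(r>u\varepsilon_n)\le e^{-(1-3\eta)u^2/2}$. Corollary 1 gives the integrable bound $\mathbb P(r>u\varepsilon_n)\le\min(1,C_\eta/u^2)$. By the reverse Fatou lemma,
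$$
\limsup_n\frac{\mathbb E[r]}{\varepsilon_n}\le\sqrt{\frac\pi{2(1-3\eta)}} .
$$
Letting $\eta\to0$ completes the proof. ∎
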